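# SPARSE SPECTRAL FACTORIZATION FOR ALL AMPLITUDES: UNICITY AND RECONSTRUCTION ON MOST LOW-DENSITY SUPPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-dimensional sparse signal is known to be determined by its autocorrelation when its support is nonuniform and its amplitudes are generic. We show that, on most supports of small density, nothing needs to be assumed about the nonzero amplitudes. Fix $\lambda\ge1$ and $\varepsilon>0$. Call a $K$-element subset of $\{0,\dots,N-1\}$ ambiguous if some signal with exactly this support shares its autocorrelation with an inequivalent signal having at most $\lambda K$ nonzero entries. For $K\ge C$, at most $C^K(N/K)^{(1/2+\varepsilon)K}$ subsets are ambiguous, where $C$ depends only on $\lambda$ and $\varepsilon$. The exponent $1/2$ is optimal. Ambiguous supports are therefore exponentially rare for $K$ up to a small constant times $N$. We also give a polynomial-time algorithm, for noiseless data and exact arithmetic, that recovers *every* signal on a random support of known density $p$. It succeeds with probability $1-O(p\log(1/p))$ over the support, for $p$ between $(\log N)^2/N$ and a small constant.

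**Index Terms**— Phase retrieval, sparse spectral factorization, uniform recovery, zero patterns of polynomials

## 1. INTRODUCTION

Let $x_n$ be a real or complex sequence supported in $\{0,\dots,N-1\}$. Spectral factorization asks for $x_n$ given its autocorrelation

$$a_n \stackrel{\text{def}}{=} \sum_t x_{t+n}\,\overline{x_t}.$$

With $X(z)=\sum_t x_tz^t$ and $\widetilde X(z)=\sum_t \overline{x_t}\,z^{N-1-t}$, the data are the coefficients of the product

$$X(z)\widetilde X(z)=\sum_n a_nz^{N-1+n}. \tag{1}$$

Roots can be exchanged between the two factors, so there are in general exponentially many solutions.

Lu and Vetterli [1] proposed to select among them by assuming that $x_n$ has only $K\ll N$ nonzero entries. Besides giving a sufficient condition for unicity, they made two empirical observations. Signals with a nonuniform support and random amplitudes appear to be uniquely determined, and a wrong assignment of roots appears to produce a much denser signal.

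The first observation was proved by Jaganathan, Oymak and Hassibi [2]. They also gave an efficient algorithm for random supports of size $O(N^{1/2-\varepsilon})$ with continuously distributed amplitudes. These results exclude an unspecified null set of amplitudes, which could contain all binary, quantized or constant-modulus signals. Ranieri *et al.* [3] allow arbitrary amplitudes but assume that no two pairs of support points have the same difference. This forces $K=O(\sqrt N)$, and a random support satisfies it with high probability only for $K=o(N^{1/4})$. For the periodic problem on a known random support, Zhang and Zhang [4] recently proved generic local stability for $K=O(N^{1-\varepsilon})$. Their global result concerns nonnegative signals of bounded dynamic range with $K=O(\sqrt N)$.

Here we ask whether the support alone can guarantee unicity when $K$ is proportional to $N$. The support is unknown to the receiver, and the amplitudes may be chosen adversarially once it is fixed. In particular, they may cancel entries of $a_n$, which Condition 1 of [1] rules out. Our contributions are as follows.

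1. *Unicity*: In Section 2 we count the supports that carry an ambiguous signal, with the optimal exponent (Theorem 1). For any fixed $\lambda$, for $K$ large and $K/N$ below a constant depending on $\lambda$, all but an exponentially small fraction of supports have the following property: for every signal with that support, every inequivalent spectral factor has more than $\lambda K$ nonzero entries. This gives a version of both observations of [1] that holds for all amplitudes at once.

2. *Reconstruction algorithm*: In Section 3 we recover every signal on a typical support from exact data, in polynomially many arithmetic operations, for known densities between $(\log N)^2/N$ and a small constant (Theorem 2).

Reading the autocorrelation inward from its extreme lag is a classical idea, used for instance in the backtracking algorithm of [5]. Our counting lemma adapts the argument of Rónyai, Babai and Ganapathy [6].

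## 2. ON UNICITY FOR ALL AMPLITUDES

### 2.1. Preliminaries

Two signals are *equivalent* if $y_n=c\,x_{n-m}$ or $y_n=c\,\overline{x_{m-n}}$ for some integer $m$ and some $|c|=1$. For real signals, this means equality up to sign, shift and reversal. The support of a signal always means the exact set of its nonzero entries.

**Definition 1** *Let $\lambda\ge1$. A set $T\subseteq\{0,\dots,N-1\}$ of size $K$ is $\lambda$-ambiguous if there are inequivalent complex signals $x$ and $y$ with the same autocorrelation, such that $x$ has support $T$ and $y$ has at most $\lambda K$ nonzero entries.*

Many nonuniform supports are ambiguous. This follows from the standard device of reversing one factor of a convolution (see, *e.g.*, [7]).

**Proposition 1** *For even $K$ with $4\le K\le N$, at least $(N/2K)^{K/2}$ sets of size $K$ are $1$-ambiguous.*

**Proof** Choose $K/2$ exponents in $\{0,\dots,\lfloor N/2\rfloor-1\}$. Let $G$ have positive coefficients at these exponents, the first different from the last. Then $G(z^2)(1+2z)$ and $G(z^2)(2+z)$ have the same autocorrelation and the same support, of size $K$. Their ratio is not a monomial, and equivalence by reversal would make $G$ palindromic. Finally, $\binom{\lfloor N/2\rfloor}{K/2}\ge(N/2K)^{K/2}$. ∎

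**Remark 1** *The sequences $(1,5,6)$ and $(2,7,3)$ have the same autocorrelation. So if $T$ contains three equally spaced points, unicity fails for some signals supported on a subset of $T$. Filling the rest of $T$ with tiny entries shows that no stability estimate can then hold uniformly over all amplitudes. This is why we work with exact supports and exact data.*

### 2.2. Counting with Zero Tests

We cannot take a union bound over the amplitudes, since they form a continuum. Instead we show that an ambiguous support can be found by asking questions about them.

A *decoder* is a deterministic procedure with access to an unknown point $\xi\in\mathbb C^D$. It may ask whether $q(\xi)$ is zero or nonzero, for polynomials $q$ of degree at most two chosen according to the earlier answers.

**Lemma 1** *As $\xi$ ranges over $\mathbb C^D$, the terminating runs of a decoder that receive at most $m$ answers "nonzero" produce at most $2^{D+2m}$ different outputs.*

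**Proof** A run is determined by its string of answers, and no such string is a proper prefix of another. For each string $\sigma$ under consideration, choose a point $\xi_\sigma$ that produces it. Let $F_\sigma$ be the product of the polynomials answered "nonzero", so that $F_\sigma(\xi_\sigma)\ne0$.

Order the strings lexicographically, with "zero" first. If $\tau<\sigma$, the first question on which they differ is a factor of $F_\sigma$ that vanishes at $\xi_\tau$. The matrix $(F_\sigma(\xi_\tau))$ is thus triangular with nonzero diagonal, and the $F_\sigma$ are linearly independent. They have degree at most $2m$, so there are at most $\binom{D+2m}{D}$ of them. ∎

The number of answers "zero" does not enter this bound. Our decoders also receive *advice* from a finite set, which multiplies the bound by the size of that set. To count advice we use

$$\sum_{f\le b}\binom Mf\le e^k\left(\frac Mk\right)^{b},\qquad 0<k\le M,\quad b\ge0, \tag{2}$$

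which follows from $\sum_f\binom Mf(k/M)^f\le e^k$.

### 2.3. The Number of Ambiguous Supports

**Theorem 1** *For every $\lambda\ge1$ and $\varepsilon>0$ there is a constant $C$ such that, whenever $C\le K\le N$, the number of $\lambda$-ambiguous sets of size $K$ is at most*

$$C^K\,(N/K)^{(1/2+\varepsilon)K}.$$

By Proposition 1, the exponent $1/2$ cannot be lowered. Taking $\varepsilon=1/10$ and using $\binom NK\ge(N/K)^K$ gives the following.

**Corollary 1** *For every $\lambda\ge1$ there are $c,C>0$ such that, for $C\le K\le cN$, a uniformly random set of size $K$ is $\lambda$-ambiguous with probability at most $(K/N)^{K/3}$.*

The idea is to scan the identity $X\widetilde X=Y\widetilde Y$ one coefficient at a time. When the terms found so far do not balance, a new term must be present, and its position needs no advice. This fails only when several new terms cancel. We merge such terms into larger pieces until cancellations are rare. Pieces that the scan never detects turn out to cover either no point of $T$ or at least two, which accounts for the exponent $1/2$.

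**Proof of Theorem 1** Implied constants depend only on $\lambda$ and $\varepsilon$. Let $x,y$ witness that $T$ is $\lambda$-ambiguous. The distance between the first and last nonzero entries of a signal is the largest nonzero lag of its autocorrelation. So $x$ and $y$ have the same span, and we may shift $y$ into $\{0,\dots,N-1\}$. Then $X\widetilde X=Y\widetilde Y$, and

$$X\text{ divides neither }Y\text{ nor }\widetilde Y\text{ in }\mathbb C[z,z^{-1}]. \tag{3}$$

Indeed, a quotient would be a monomial because the spans agree. Its coefficient would have modulus one because $\|x\|^2=a_0=\|y\|^2$, so $x$ and $y$ would be equivalent.

On quadruples of Laurent polynomials, define the symmetric bilinear form

$$\langle \boldsymbol u,\boldsymbol b\rangle\stackrel{\text{def}}{=}u_1b_2+u_2b_1-u_3b_4-u_4b_3 .$$

The vector $\boldsymbol v=(X,\widetilde X,Y,\widetilde Y)$ satisfies $\langle\boldsymbol v,\boldsymbol v\rangle=0$. The support of a quadruple is the set of pairs (component, exponent) with a nonzero coefficient. We write $[F]_s$ for the coefficient of $z^s$ in $F$, and $\operatorname{ord}F$ for its lowest exponent, with $\operatorname{ord}0=\infty$.

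*Step 1: Pieces and cells.* A *decomposition* writes $\boldsymbol v$ as a sum of nonzero *pieces* $\boldsymbol b=cz^t\boldsymbol g$, each with support contained in that of $\boldsymbol v$. Here $\boldsymbol g$ belongs to a list of *shapes* $\boldsymbol g_1,\dots,\boldsymbol g_r$, which are quadruples with lowest exponent $0$. Unused shapes are dropped, so all exponents of shapes and pieces lie in $[0,N-1]$. In particular, a product under the form of two shapes, pieces or copies of $\boldsymbol v$ is zero if its order exceeds $2N$.

Given a decomposition, we define $r+1$ *stages*. Put $\boldsymbol u_i=\boldsymbol g_i$ for $i\le r$, put $\boldsymbol u_{r+1}=\boldsymbol v$, and let

$$d_i=\min\{\operatorname{ord}\langle\boldsymbol u_i,\boldsymbol v\rangle,\;2N\}.$$

For a piece $\boldsymbol b$, find the first $i$ such that $s=\operatorname{ord}\langle\boldsymbol u_i,\boldsymbol b\rangle\le d_i$. Place $\boldsymbol b$ in the *cell* $(i,s)$, with the nonzero *weight* $[\langle\boldsymbol u_i,\boldsymbol b\rangle]_s$. If there is no such $i$, call $\boldsymbol b$ *free*. A cell is *silent* if it is nonempty and its weights sum to zero.

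*Step 2: Making silent cells rare.* We claim that some decomposition has at most $4\lambda K$ pieces, $O(1)$ shapes with $O(1)$ terms each, and at most $\varepsilon K/2$ silent cells.

Start with the decomposition into single terms, which has four shapes and at most $4\lambda K$ pieces. Suppose a silent cell $(i,s)$ contains $\boldsymbol b^{(1)},\dots,\boldsymbol b^{(m)}$, with weights $\omega_1,\dots,\omega_m$. Since the weights sum to zero,

$$\sum_{l=1}^m\boldsymbol b^{(l)}=\sum_{l=2}^m\Big(\boldsymbol b^{(l)}-\frac{\omega_l}{\omega_1}\boldsymbol b^{(1)}\Big). \tag{4}$$

This cancels lowest terms in the manner of Buchberger's S-polynomials. The right side has one summand fewer, and each summand is supported within the support of $\boldsymbol v$.

To count the new shapes, let $\widehat{\boldsymbol g}$ denote $\boldsymbol g$ divided by the lowest term of $\langle\boldsymbol u_i,\boldsymbol g\rangle$. A piece of shape $\boldsymbol g$ and weight $\omega$ in the cell $(i,s)$ equals $\omega z^s\widehat{\boldsymbol g}$. So each new summand has the form $\omega_lz^s(\widehat{\boldsymbol g}-\widehat{\boldsymbol g}')$, and its shape depends only on $i$, $\boldsymbol g$ and $\boldsymbol g'$.

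While there are more than $\varepsilon K/2$ silent cells, apply (4) to all of them at once, discard zero summands, and recompute the cells. This is possible because cells are disjoint. Each round removes more than $\varepsilon K/2$ pieces, so there are at most $8\lambda/\varepsilon$ rounds. In one round, the number of shapes grows from $r$ to at most $r+(r+1)r^2$, and the largest number of terms in a shape at most doubles. This proves the claim, and we fix such a decomposition.

*Step 3: Detecting a cell from its predecessors.* Order the cells lexicographically. Fix a cell $(i,s)$ with $s<d_i$, and let $\Omega$ be the sum of its weights. Let $\boldsymbol v_0$ be the sum of the pieces in earlier cells, and put $\boldsymbol h=\boldsymbol v-\boldsymbol v_0$. We claim that

$$-\Omega=\begin{cases}[\langle\boldsymbol g_i,\boldsymbol v_0\rangle]_s,& i\le r,\\[2pt] \tfrac12[\langle\boldsymbol v_0,\boldsymbol v_0\rangle]_s,& i=r+1.\end{cases} \tag{5}$$

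Every piece $\boldsymbol b$ of $\boldsymbol h$ has $\operatorname{ord}\langle\boldsymbol u_i,\boldsymbol b\rangle\ge s$, with equality exactly for the pieces in the cell. Hence $[\langle\boldsymbol u_i,\boldsymbol h\rangle]_s=\Omega$. For $i\le r$ this gives (5), because $s<d_i$ implies $[\langle\boldsymbol g_i,\boldsymbol v\rangle]_s=0$.

For $i=r+1$, take any two pieces $\boldsymbol b$ and $\boldsymbol b'=cz^t\boldsymbol g_l$ of $\boldsymbol h$, possibly equal. Since $\boldsymbol b$ was not placed in any of the first $r$ stages, $\operatorname{ord}\langle\boldsymbol g_l,\boldsymbol b\rangle>d_l$. If $\langle\boldsymbol g_l,\boldsymbol v\rangle=0$, then $d_l=2N$ and so $\langle\boldsymbol b',\boldsymbol b\rangle=0$. Otherwise,

$$\operatorname{ord}\langle\boldsymbol b',\boldsymbol b\rangle>t+d_l=\operatorname{ord}\langle\boldsymbol b',\boldsymbol v\rangle\ge s.$$

Thus $[\langle\boldsymbol h,\boldsymbol h\rangle]_s=0$. Now (5) follows from $\langle\boldsymbol v_0,\boldsymbol v_0\rangle=-2\langle\boldsymbol v,\boldsymbol h\rangle+\langle\boldsymbol h,\boldsymbol h\rangle$.

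*Step 4: Counting the pieces in cells.* Let $T_1$ be the union of the supports of the first components of all pieces in cells. Define $T_2$ in the same way from the free pieces. The pieces sum to $\boldsymbol v$ and are supported within its support, so $T=T_1\cup T_2$.

We describe a decoder for $T_1$. Its advice has three parts.

- (a) The supports of the shapes and all the numbers $\operatorname{ord}\langle\boldsymbol u_i,\boldsymbol g_l\rangle$, which also determine the $d_i$. There are $N^{O(1)}$ choices.
- (b) The list of silent cells, and which of the cells $(i,d_i)$ are nonempty. There are $O(N)$ cells, so (2) gives $2^{O(K)}(N/K)^{\varepsilon K/2}$ choices.
- (c) For the first, second, and later nonempty cells, the shapes of their pieces. This is a word of length $O(K)$ over a bounded alphabet, so there are $2^{O(K)}$ choices.

The point $\xi$ lists the coefficients of the shapes, followed by those of the pieces in the order of (c). It has $O(K)$ coordinates.

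The decoder visits the cells in order. On reaching $(i,s)$, it knows the exponents of all earlier pieces. It can therefore write the right side of (5) as a polynomial of degree at most two in $\xi$. Unless (b) already settles the matter, the cell is nonempty exactly when this polynomial is nonzero at $\xi$. For a nonempty cell, the decoder reads the shapes from (c), and a piece of shape $\boldsymbol g$ has the shift $t=s-\operatorname{ord}\langle\boldsymbol u_i,\boldsymbol g\rangle$.

At most $4\lambda K$ answers are "nonzero". By Lemma 1, each choice of advice leaves $2^{O(K)}$ possibilities for $T_1$.

*Step 5: Counting the free pieces.* Let $\boldsymbol b=(b_1,b_2,b_3,b_4)$ be free, with shape $\boldsymbol g_l$. Since $d_{r+1}=2N$, we have $\langle\boldsymbol v,\boldsymbol b\rangle=0$. Hence $d_l=2N$, which gives $\langle\boldsymbol g_l,\boldsymbol b\rangle=0$, that is, $b_1b_2=b_3b_4$. Expanding and using $X\widetilde X=Y\widetilde Y$, we obtain

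$$(b_1Y-b_3X)(b_1\widetilde Y-b_4X)=b_1X\,\langle\boldsymbol b,\boldsymbol v\rangle=0 .$$

By (3), $b_1$ cannot be a nonzero monomial. So it is zero or has at least two terms.

Let $\Delta$ be the set of differences between exponents in the first component of a shape, taken over all shapes, together with $0$. It has size $O(1)$ and is determined by (a). Join two distinct points of $T_2$ when their difference lies in $\Delta$. We have just shown that this graph has no isolated vertex.

Two-color a spanning forest with one tree per component, and let $R$ be the smaller color class. Then $|R|\le K/2$ and $T_2\subseteq R+\Delta$. By (2), each choice of advice leaves at most $2^{O(K)}(N/K)^{K/2}$ possibilities for $T_2$.

Altogether, there are at most $N^{O(1)}2^{O(K)}(N/K)^{(1+\varepsilon)K/2}$ possible sets $T$. Since $N\le2^K(N/K)$, the factor $N^{O(1)}$ is at most $2^{O(K)}(N/K)^{\varepsilon K/2}$ for large $K$. ∎

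**Remark 2** *Theorem 1 also applies to images on $\{0,\dots,M-1\}^d$, with $N=(2M)^d$. A competing image fits in a translate of the same box. The map $t\mapsto\sum_it_i(2M)^{i-1}$ is injective on sums, and on differences, of two points of the box. It therefore sends inequivalent images with equal autocorrelations to inequivalent signals with equal autocorrelations.*

## 3. RECONSTRUCTION ALGORITHM

We now let $T$ contain $0$ and $n=N-1$, and each other index independently with probability $p$. Logarithms are natural.

**Theorem 2** *There are an absolute constant $p_0>0$ and a deterministic algorithm with the following property. Let $N\ge2$ and $(\log N)^2/N\le p\le p_0$. With probability $1-O(p\log(1/p))$ over $T$, the algorithm recovers every complex signal with support $T$, up to equivalence, from $p$ and its exact autocorrelation. It uses $N^{O(1)}$ exact arithmetic operations (including conjugation and zero tests) and one square root. The implied constants are absolute.*

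Put $P=X/x_0$ and $Q=\widetilde X/\overline{x_n}$, so that $P_0=Q_0=1$. The product $B=PQ$ is known from (1), and for $i\ge1$,

$$P_i+Q_i=B_i-\sum_{0<l<i}P_lQ_{i-l}. \tag{6}$$

We call $(P_i,Q_i)$ the $i$th *slot*. It is *empty*, *single* or *double* according to its number of nonzero entries, and *occupied* if it is not empty. Its status depends only on whether $i$ and $n-i$ belong to $T$.

Equation (6) gives only the sum of a slot, so we look ahead to split it. If the slots before $j$ are known and $w\le j$, then the equations (6) for $j\le i<j+w$ are *linear* in the slots of this window.

Fix $\eta=10^{-3}$, then a large absolute constant $C_1$, and then a small $p_0$. The hypothesis on $p$ forces $N$ to be large. Set

$$j_0=\lceil3C_1p^{-1}\log(1/p)\rceil,\qquad w_0=\lceil C_1p^{-1}\log N\rceil,\qquad J=\lfloor n/2\rfloor+w_0 .$$

For $j_0\le j\le J$, use the window length $w=\lceil C_1p^{-1}\log j\rceil$ if this gives $j+w\le n/2$, and $w=w_0/\eta$ otherwise. Put

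$$k=pw,\qquad \gamma=\lceil16\log j/\log(1/p)\rceil .$$

These choices give

$$w\le j,\quad j+w\le n-w,\quad C_1\log j\le k=O(\log j),\quad 1\le\gamma\le\eta k,\quad p^{-\gamma}\le j^{17}.$$

---

**Algorithm 1** Factorization with Look-Ahead

**Input:** The autocorrelation and the density $p$.
**Output:** The signal, up to equivalence.

1. List all solutions of (6) for $1\le i<j_0$ with no double slot and at most $8pj_0$ occupied slots in this range. This requires a two-way branch whenever the right side is nonzero.
2. Extend each solution for $j=j_0,\dots,J$ in turn: run Algorithm 2 on the window starting at $j$, and keep only slot $j$ of its answer. Drop the solution if no answer is returned.
3. Each remaining solution gives candidate values of $x_i/x_0$ for $i\le J$ and of $x_i/x_n$ for $i\ge n-J$. Match their scales at a common nonzero entry, if there is one, to form a candidate signal.
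4. Among the candidates whose autocorrelation is a positive multiple of the input, return a sparsest one, rescaled to have energy $a_0$.

---

**Algorithm 2** Search in One Window

**Input:** The slots before $j$, and the parameters $w,k,\gamma$.
**Output:** A solution of (6) for $j\le i<j+w$.

1. For each set $G$ of at most $\gamma$ slots in the window, scan the window from left to right. Maintain the affine space of solutions so far, and a count that starts at $|G|$.
2. At a slot in $G$, allow both entries to be nonzero.
3. At any other slot, declare it empty if the right side of (6) vanishes identically on the current space. Otherwise branch three ways: impose $P_i=Q_i=0$, impose only $Q_i=0$, or impose only $P_i=0$. The last two choices add one to the count.
4. Abandon a branch if it is inconsistent or its count exceeds $8k$. Return any solution from a completed branch with the smallest count over all $G$.

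---

The dimension of the affine space increases by one at each slot of $G$, and nowhere else. Each branching choice either lowers this dimension or raises the count. By (2), the total number of branches is at most $e^kp^{-\gamma}3^{\gamma+8k+1}=N^{O(1)}$. Step 1 of Algorithm 1 has $2^{O(pj_0)}=N^{O(1)}$ branches. This proves the bound on the number of operations.

Suppose the earlier slots are correct, and the true window has at most $\gamma$ double and $8k$ occupied slots. Taking $G$ to be its set of double slots, the true window lies on a branch whose count is its number of occupied slots. So Algorithm 2 returns a *rival*, by which we mean a solution with at most $\gamma$ double slots and no more occupied slots than the true window. It remains to show that all rivals have the correct first slot.

**Proposition 2** *Let $j_0\le j\le J$. With probability $1-O(j^{-4})$, the true window has at most $\gamma$ double and $8k$ occupied slots, and, for every signal with support $T$, every rival agrees with it in slot $j$.*

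**Proof** We call $i\in[0,w)$ the *offset* of slot $j+i$. The slots $1,\dots,w-1$ and the window slots of offset at least $\eta w$ depend on pairwise disjoint pairs of indices. For the shorter windows, this is because they all lie before $n/2$. For the longer ones, these window slots lie between $n/2$ and $n-w$. All these slots are therefore independent, and each is occupied with probability at most $2p$.

*Typical supports.* Except with probability $O(j^{-4})$, the following hold.

- (i) Each of $[0,w)$ and $[j,j+w)$ has at most $8k$ occupied slots, and $[0,w)$ has at least $k$.
- (ii) Some slot in $[1,\eta w)$ is single.
- (iii) At most $24\eta k$ occupied window slots have offset below $\eta w$ or above $(1-\eta)w$.
- (iv) Each of $[0,w)$ and $[j,j+w)$ has at most $\gamma$ double slots.

Each slot involves at most two indices, and each index at most two slots. Chernoff's inequality thus gives (i)–(iii) with failure probability $e^{-\Omega(\eta k)}$, which is small enough when $C_1$ is large. If (iv) fails, then $T$ contains $\gamma'=\lceil\gamma/2\rceil$ disjoint pairs $\{i,n-i\}$ of distinct interior indices from one of the two ranges. Since $k/\gamma'=O(\log(1/p))$, this has probability at most $2(ekp/\gamma')^{\gamma'}\le2p^{\gamma/4}\le2j^{-4}$.

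Assume (i)–(iv), and suppose that for some signal a rival differs from the truth in slot $j$. Write the differences in $P$ and $Q$ over the window as $z^jU$ and $z^jV$. Then

$$UQ+VP\equiv0\pmod{z^w},\qquad U_0=-V_0\ne0. \tag{7}$$

Call an offset $i$ *active* if $(U_i,V_i)\neq(0,0)$. An active offset is *silent* if $U_i+V_i=0$, and *loud* otherwise. Let there be $f$ silent and $\ell$ loud offsets, so that $f+\ell\le16k$.

In the decoders below, $\xi$ lists the pairs $(U_i,V_i)$ at active offsets and the occupied slots in $[0,w)$, numbered as they are announced or discovered. Each decoder has $O(k)$ variables and receives $O(k)$ answers "nonzero". Lemma 1 thus contributes a factor $2^{O(k)}$.

*Case 1: $f+\ell\le k/2$.* Give as advice the active offsets and the double slots in $[0,w)$. Coefficient $s$ of (7) reads

$$U_0(P_s-Q_s)=\sum_{l=1}^s(U_lQ_{s-l}+V_lP_{s-l}).$$

A slot $s$ that is not double is occupied exactly when the right side is nonzero, and that side involves only earlier slots. By Lemma 1 and (2), the set of occupied slots in $[1,w)$ belongs to a fixed family of $2^{O(k)}p^{-k/2-\gamma}$ sets. It has at least $k-1$ elements. This case therefore has probability at most

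$$2^{O(k)}p^{-k/2-\gamma}(2p)^{k-1}\le2^{O(k)}p^{k/16}.$$

*Case 2: $f+\ell>k/2$.* Condition on the status of the slots in $[0,w)$, and fix $f$ and $\ell$. Put $E=27\eta k$, so that $E\ge24\eta k+2\gamma+1$. We count the possible sets of active offsets in two ways.

First, give the silent offsets as advice. The loud ones are then found in order from

$$U_s+V_s=-\sum_{l<s}(U_lQ_{s-l}+V_lP_{s-l}).$$

This leaves $2^{O(k)}p^{-f}$ possibilities.

Second, let $o=\operatorname{ord}(Q-P)$, so that $1\le o<\eta w$ by (ii). Give as advice $o$, the loud offsets, and the silent offsets $s\ge w-o$. A silent offset is occupied in the true window or double in the rival. By (iii), the last list thus has at most $24\eta k+\gamma$ elements. Rewrite (7) as $U(Q-P)+(U+V)P\equiv0$. For $s<w-o$, this gives

$$U_s\,[Q-P]_o=-\sum_{l<s}U_l\,[Q-P]_{s+o-l}-[(U+V)P]_{s+o}.$$

Since $U+V$ is supported on the loud offsets, the decoder can test the right side. An offset that is not loud is silent exactly when the answer is "nonzero". This leaves $2^{O(k)}p^{-\ell-E}$ possibilities.

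Next we show that many active offsets are occupied in the true window. This holds for at least $f-\gamma$ silent offsets. Suppose it holds for exactly $\ell_1$ loud offsets. The other $\ell-\ell_1$ are occupied only in the rival. By the definition of a rival, at least as many offsets are occupied only in the true window. Each of the latter is either loud or double in the true window, so $\ell-\ell_1\le\ell_1+\gamma$.

Together with (iii), this shows that at least $f+\ell/2-E$ active offsets $i\ge\eta w$ are occupied in the true window. For a fixed active set, independence bounds the probability of this by $2^{O(k)}p^{f+\ell/2-E}$.

Now take a union bound using the smaller of the two counts. The exponent of $p$ is at least

$$f+\frac\ell2-\min(f,\ell)-2E\ \ge\ \frac{f+\ell}4-54\eta k\ \ge\ \frac k{16}.$$

After summing over the $O(k^2)$ pairs $(f,\ell)$, the two cases together have probability at most $2^{O(k)}p^{k/16}$. For small $p_0$, this is at most $e^{-k}\le j^{-4}$. ∎

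**Proof of Theorem 2** The slots $1,\dots,j_0-1$ include a double one with probability at most $p^2j_0=O(p\log(1/p))$. More than $8pj_0$ of them are occupied with probability $e^{-\Omega(pj_0)}\le p$. Outside these events, the true initial segment is listed in step 1.

By Proposition 2, step 2 extends it correctly, except with probability $\sum_{j\ge j_0}O(j^{-4})=O(p^3)$. The overlap $[n-J,J]$ misses $T$ with probability at most $e^{-pw_0}\le p$. Otherwise, $x/x_0$ is among the candidates.

Finally, $K=|T|$ lies in $[pN/2,2pN]$ except with probability $e^{-\Omega(pN)}\le p$. Given $K$, the set $T$ is uniform among the sets of that size containing both endpoints. These form at least a fraction $N^{-2}$ of all sets of size $K$. By Corollary 1, $T$ is then $1$-ambiguous with probability at most $N^2(2p)^{pN/6}\le p$. If it is not, the output of step 4 is equivalent to $x$.

All the exceptional events depend on $T$ alone, so the conclusion holds for all amplitudes simultaneously. ∎

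## 4. CONCLUSION

On most supports of small linear size, sparse spectral factorization has no exceptional amplitudes. Every signal is the unique sparsest factor of its autocorrelation, up to equivalence, and the other factors are denser by any prescribed constant factor once $K$ is large and $K/N$ is small enough. The exceptional supports number roughly the square root of all supports. With exact data, a polynomial-time algorithm recovers every signal on a typical support in the density range of Theorem 2.

The densities permitted by our proofs are very small, and the exponent in the running time is large. Finding the true density threshold remains open, as does the corresponding question for periodic autocorrelations, which have no extreme lag from which to start a scan.
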